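\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Private Over-the-Air Federated SGD on Arbitrary Channels: A Tight Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private over-the-air federated learning, devices must spend their privacy budgets before they know the future channels. We determine the order of the resulting loss for non-convex federated SGD with freely chosen transmit amplitudes, receive weights, and update times. Accuracy is the average squared gradient norm, in the worst case over smooth losses and bounded gradient dissimilarities that may change between updates. Let $M$ be the number of devices, $\zeta^2$ the dissimilarity bound, $L$ the smoothness, and $\Delta$ the initial gap. For a given target $\gamma$ below a small constant times $\min\{\zeta^2,L\Delta\}$, we construct an online algorithm that never exceeds the power limits or any device's R\'enyi privacy budget. On every channel sequence for which an offline design reaches $\gamma$, it reaches $\mathcal{O}(\Lambda\gamma)$, where $\Lambda=\min\{\log H/\log\log H,L\Delta/\gamma\}$ and $H=\max\{16,\min\{M,\zeta^2/\gamma\}\}$. For large $H$ and full-batch gradients, we prove a matching lower bound. It holds even if the online design ignores privacy and the server combines its signals with hindsight. For scalar models, $M\ge(\zeta^2/\gamma)^2$, and $L\Delta/\gamma$ up to a constant times $\log H/\log\log H$, the lower bound extends to all peak-energy-limited protocols, including nonlinear codes with feedback.
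\end{abstract}

\section{Introduction}

Federated Learning (FL) trains a shared model on data that stay on the devices \cite{mcmahan}. With over-the-air (OTA) aggregation, the wireless channel adds up the local gradients, and the receiver noise gives differential privacy against the server \cite{liu}. A stronger signal improves the update but reveals more about the data. Since leakage accumulates, each device has to decide which channel states deserve its privacy budget, and it has to do so online.

Moradi Kalarde \emph{et al.} \cite{source} studied this problem for the receive scaling factor under R\'enyi differential privacy (RDP). Their algorithm, AdaScale, has time-averaged regret $\mathcal{O}(T^{\max\{1-\beta,(1-\beta)/2\}})$ and constraint violation $\mathcal{O}(T^{(\beta-1)/2})$ for a tuning exponent $\beta$. The two bounds do not vanish together, although training still converges for $1<\beta<2$ if the weakest channel is bounded above and away from zero. Their work raises a basic question: \emph{with the same power and the same privacy, how much accuracy must be lost because the future channels are unknown?}

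Two difficulties stand in the way of an answer. First, the offline optimum in \cite{source} is defined by a sufficient condition for convergence. A comparison with every convergent design needs a necessary condition as well. Second, that optimum inverts every channel in every round, so one device in outage blocks the round. A general design lets different devices transmit in different slots and combines the slots before updating the model. With foresight, it can cover the devices by a few well-chosen slots and save each device's budget for the periods that need it.

We address both difficulties. Our contributions are as follows.
\begin{itemize}
\item We characterize the worst-case convergence of OTA federated SGD (FedSGD) under assumptions \textbf{A1}--\textbf{A3} below. Accuracy $\gamma$ requires order $L\Delta/\gamma$ disjoint time intervals that each support a gradient estimate of error $\mathcal{O}(\gamma)$, and such estimates suffice (Theorem~\ref{thm:conv}).

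\item We give an online algorithm that takes a small target $\gamma$ and the privacy budgets as inputs and never violates a budget. It reaches $\mathcal{O}(\Lambda\gamma)$ whenever some offline design reaches $\gamma$ (Theorem~\ref{thm:upper}), where
\begin{equation}\label{eq:Lambda}
\begin{split}
\Lambda&\triangleq\min\Big\{\frac{\log H}{\log\log H},\frac{L\Delta}{\gamma}\Big\},\\
H&\triangleq\max\big\{16,\min\{M,\zeta^2/\gamma\}\big\}.
\end{split}
\end{equation}
The channel sequence is arbitrary and the horizon is unknown. The budgets may be per device or in total.

\item We show that the order of $\Lambda$ is optimal for large $H$, already with full-batch gradients (Theorem~\ref{thm:lower}). The lower bound requires only the transmit amplitudes to be causal, and it imposes no privacy constraint on them.

\item For scalar models with many devices and moderate $L\Delta/\gamma$, we extend the lower bound to arbitrary peak-energy-limited codes, feedback, and learning algorithms (Theorem~\ref{thm:all}). This range includes cases with $\Lambda=\Theta(\log H/\log\log H)$.
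\end{itemize}

\section{Related Work}

Liu and Simeone \cite{liu} optimized the power allocation of private OTA FL offline and derived an online rule from predictions. The closest work to ours is \cite{source}, which modifies Lyapunov optimization to obtain regret bounds for a common scaling factor. We adopt its channel model, its RDP accounting, and its use of the average squared gradient norm.

Without privacy, power control beyond channel inversion is studied in \cite{cao}, and aggregation over several slots under independent fading in \cite{tang}. Recent works compare causal and non-causal transceivers \cite{ma} and treat heterogeneous mobile networks \cite{xiang}. Convergence under general client participation is analyzed in \cite{gu,wangji}. To our knowledge, none of these works determines the competitive ratio of training against an offline design on arbitrary channels.

Several of our tools have origins elsewhere. The per-slot rule is a continuous relative of threshold algorithms for streaming set cover \cite{emek}. The reweighting of devices is boosting \cite{freund}, and exponential prices on budgets come from online load balancing \cite{aspnes}. Testing SGD on losses tailored to its step sizes appears in \cite{drori}. Set-cover lower bounds \cite{emek,chakrabarti} present the sets of a finite geometry and then a random complement, and a $\log/\log\log$ bound on the number of passes appears in \cite{chakrabarti}. We borrow that pattern. Those bounds rest on limited memory, whereas our server may store every signal. We therefore need a different obstruction: a signed measure on the devices that causal transmissions barely detect.

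\section{Preliminaries}

\subsection{FL System}
A server and $M$ devices seek a stationary point of $f=\frac1M\sum_m f_m$ on $\mathbb{R}^d$, starting from $\bw_0$. Device $m$ draws batches by Poisson sampling with rate $q_m$ and expected size $B_m$. Its stochastic gradient is the sum of the sampled gradients divided by $B_m$. Power and privacy are accounted for with a bound $G$ on the norm of a sample gradient. For $\bv\in\mathbb{R}^M$, we write $\|\bv\|_M^2\triangleq\frac1M\sum_m v_m^2$.

\subsection{Differential Privacy}
A mechanism is $(\alpha,\rho)$-RDP if the R\'enyi divergence of order $\alpha$ between its output laws is at most $\rho$ whenever one sample is added or removed. Leakages add under adaptive composition \cite{mironov}.

\begin{lemma}[Sampled Gaussian mechanism \cite{mtz}]\label{lem:sgm}
Apply a function of $\ell_2$-sensitivity one to a Poisson sample of rate $q$, and add Gaussian noise of variance $1/u$ per coordinate. For integer $\alpha\ge2$, the result is $(\alpha,\varrho_q(u))$-RDP, where
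\[
\varrho_q(u)=\frac{1}{\alpha-1}\ln\sum_{j=0}^{\alpha}\binom{\alpha}{j}(1-q)^{\alpha-j}q^je^{(j^2-j)u/2}.
\]
\end{lemma}
The function $\varrho_q$ is increasing and vanishes at zero. It is also convex, being a log-sum-exp function, as noted in \cite{source}. We use no other property of it.

\section{System Model and Problem Formulation}

\subsection{FedSGD with General OTA Aggregation}
Time consists of slots $t=1,\dots,T$. In slot $t$, device $m$ computes a fresh stochastic gradient $\mathbf{g}_{m,t}$ at the current model. After phase compensation, the server observes
\begin{equation}\label{eq:channel}
\mathbf{y}_t=\frac1M\sum_{m=1}^M a_{m,t}\mathbf{g}_{m,t}+\mathbf{z}_t,\qquad |a_{m,t}|\le h_{m,t},
\end{equation}
where the $\mathbf{z}_t\sim\mathcal{N}(\mathbf{0},\frac Dd\mathbf{I})$ are independent and $D>0$. The cap $h_{m,t}\ge0$ is the largest amplitude that the power limit permits. It is proportional to the channel magnitude, and we call $(h_{m,t})$ the \emph{channel sequence}.

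A \emph{design} specifies an \emph{action} $(\lambda_t,\ba_t)$ for each slot, where $\lambda_t\in\mathbb{R}$ is a receive weight. It also divides an initial segment of the slots into consecutive \emph{frames} $I_0,I_1,\dots$. The model is fixed within a frame and is then updated by
\begin{equation}\label{eq:update}
\bw_{i+1}=\bw_i-\sum_{t\in I_i}\lambda_t\mathbf{y}_t .
\end{equation}
Frame $i$ weights the devices by $\bv_i\triangleq\sum_{t\in I_i}\lambda_t\ba_t$. Its \emph{step size} $s_i$ is the mean of the entries of $\bv_i$, and we require $0\le s_i\le 1/(2L)$.

A design may depend on the channels and on independent randomness, but not on the data. It is \emph{causal} if its decisions in slot $t$ use only the channels up to slot $t$. The designs of \cite{source} have one-slot frames, $a_{m,t}=\sqrt{\eta_t}$ for all $m$, and $\lambda_t=\lambda/\sqrt{\eta_t}$.

\subsection{RDP Leakage Calculation}
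By Lemma~\ref{lem:sgm}, amplitude $a$ consumes the fraction
\[
b_m(a)\triangleq\frac{1}{\bar\rho_m}\,\varrho_{q_m}\Big(\frac{dG^2a^2}{DM^2B_m^2}\Big)
\]
of a budget $\bar\rho_m>0$. Convexity gives
\begin{equation}\label{eq:scale}
b_m(\theta a)\le\theta^2b_m(a),\qquad 0\le\theta\le1 .
\end{equation}
We treat either one of the following privacy constraints:
\begin{align}
&\textstyle\sum_t b_m(a_{m,t})\le1\quad\text{for all }m, &&\text{(individual)}\label{eq:ind}\\
&\textstyle\sum_m\sum_t b_m(a_{m,t})\le1. &&\text{(total)}\label{eq:tot}
\end{align}
With equal $\bar\rho_m$, \eqref{eq:tot} bounds the objective of \cite{source}.

\subsection{Problem Formulation}
Convergence is evaluated under the following assumptions.
\begin{enumerate}
\item[\textbf{A1.}] \textbf{Smoothness:} $\nabla f$ is $L$-Lipschitz, and $f(\bw_0)-\inf f\le\Delta$.
\item[\textbf{A2.}] \textbf{Bounded dissimilarity:} For $t\in I_i$,
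\[
\mathbf{g}_{m,t}=\nabla f(\bw_i)+\mathbf{u}_{m,i}+\boldsymbol{\xi}_{m,t}.
\]
The $\mathbf{u}_{m,i}$ are fixed at the start of frame $i$, with $\sum_m\mathbf{u}_{m,i}=\mathbf{0}$ and $\frac1M\sum_m\|\mathbf{u}_{m,i}\|^2\le\zeta^2$.
\item[\textbf{A3.}] \textbf{Sampling noise:} Given the history before a frame, its $\boldsymbol{\xi}_{m,t}$ and $\mathbf{z}_t$ are independent, $\E\boldsymbol{\xi}_{m,t}=\mathbf{0}$, and $\E\|\boldsymbol{\xi}_{m,t}\|^2\le\sigma_m^2$.
\end{enumerate}
For fixed actions and frames, the \emph{accuracy} is
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\sup\ \frac{\sum_i s_i\,\E\|\nabla f(\bw_i)\|^2}{\sum_i s_i},
\end{equation}
with the supremum over all instances that satisfy \textbf{A1}--\textbf{A3}. If $\sum_is_i=0$, we set $\Gamma=\sup\|\nabla f(\bw_0)\|^2=2L\Delta$. For a constant step size, the ratio in \eqref{eq:Gamma} is the criterion of \cite{source}.

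\begin{definition}
A channel sequence is \emph{$\gamma$-feasible} if some design, chosen with knowledge of the whole sequence, meets the power limits and the privacy constraint and has $\Gamma\le\gamma$.
\end{definition}

We seek the smallest factor $R$ such that a causal design always meets the same constraints and has $\Gamma\le R\gamma$ on every $\gamma$-feasible sequence. We call it the \emph{competitive ratio}.

\begin{remark}\label{rem:class}
Fixed local losses with bounded dissimilarity satisfy \textbf{A2} with $\mathbf{u}_{m,i}=\nabla f_m(\bw_i)-\nabla f(\bw_i)$. The supremum in \eqref{eq:Gamma} also allows these vectors to change arbitrarily between frames, and it does not use $G$. Online and offline designs are held to this same standard.
\end{remark}

\section{Adaptive Transceiver Design}

\subsection{Problem Reformulation via Training Convergence Analysis}
The noise variance of an action is at most
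\[
V(\lambda,\ba)\triangleq\lambda^2\Big(D+\frac1{M^2}\sum_m\sigma_m^2a_m^2\Big).
\]
A \emph{window} is an interval $J$ of slots with an action for each slot. Its weight vector is $\bW=\sum_{t\in J}\lambda_t\ba_t$, and its \emph{error} is
\[
\zeta^2\|\one-\bW\|_M^2+\sum_{t\in J}V(\lambda_t,\ba_t).
\]

\begin{theorem}[Training convergence]\label{thm:conv}
(a) Consider $F\ge1$ consecutive windows of error at most $E$, whose weight vectors lie in $[0,1]^M$ and have mean at least $1/2$. Used as frames, with receive weights divided by $2L$, they give
\[
\Gamma\le 8L\Delta/F+4E .
\]
(b) If a design has $\Gamma\le\gamma\le L\Delta/16$, then there are at least $L\Delta/(16\gamma)$ disjoint windows that use its amplitudes and have error at most $2^{13}\gamma$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Call an action \emph{admissible} in slot $t$ if
\begin{equation}\label{eq:adm}
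\lambda\ge0,\quad 0\le a_m\le h_{m,t},\quad b_m(a_m)\le\lambda a_m\quad\forall m .
\end{equation}
The last condition bounds a device's spending by the weight it delivers. By \eqref{eq:scale}, admissibility is preserved when $\lambda$ increases or an amplitude decreases. Put
\[
K\triangleq\lceil L\Delta/(16\gamma)\rceil,\qquad E_0\triangleq2^{15}\gamma,\qquad\epsilon\triangleq E_0/\zeta^2 .
\]

\begin{lemma}[Reference windows]\label{lem:ref}
Let $\gamma\le L\Delta/16$. A $\gamma$-feasible sequence has $K$ disjoint windows with admissible actions, weights in $[0,1]^M$, and error at most $E_0$, whose amplitudes jointly meet the privacy constraint.
\end{lemma}
\begin{proof}
Take a window from Theorem~\ref{thm:conv}(b), with weights $\bW$. Replace $\lambda_t$ by $2|\lambda_t|$ and $a_{m,t}$ by $|a_{m,t}|$. The weight of device $m$ becomes at least $2W_m$. Next, set to zero each amplitude that violates the last condition of \eqref{eq:adm}. This removes weight at most $\sum_tb_m(a_{m,t})\le1$. Finally, if a device has weight above one, scale its amplitudes down to make the weight one. The resulting weights satisfy $0\le1-W_m'\le2|1-W_m|$. The noise has grown by at most a factor of four, and no amplitude has grown in magnitude.
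\end{proof}

The online algorithm does not know where these windows lie.

\subsection{Proposed Algorithm}
Let $n$ be the least positive integer with $n^{n/4}\ge H$. Then $n>4$ and $n=\Theta(\log H/\log\log H)$. Define
\begin{equation}\label{eq:param}
\begin{aligned}
x&=4n^{1/4},&\beta&=2\log_2(4H),\\
\kappa&=(16\beta x)^{-1/2},&F&=\lfloor K/(4n)\rfloor .
\end{aligned}
\end{equation}
Through the end of Section~\ref{sec:analysis}, we assume $\gamma\le c_0\min\{\zeta^2,L\Delta\}$. The absolute constant $c_0\le1/16$ is chosen so that
\begin{equation}\label{eq:small}
33n\epsilon\le1/2 ,
\end{equation}
which is possible because $n=\mathcal{O}(\log(\zeta^2/\gamma))$.

The algorithm forms $F$ frames of $2n$ \emph{phases} each. It keeps three quantities for each device: a \emph{residual} $r_m$, reset in every phase; a \emph{priority} $\omega_m$, reset in every frame; and a multiplicative \emph{virtual queue} $Q_m$, which tracks spending over the whole run.

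At the start of a phase, set $\bar\omega_m=\omega_m/\sum_j\omega_j$. Set the \emph{prices} to $\pi_m=Q_m/\sum_jQ_j$ under \eqref{eq:ind}, and to $\pi_m=1$ under \eqref{eq:tot}. The cost of an action during the phase is
\[
c(\lambda,\ba)\triangleq\frac{V(\lambda,\ba)}{E_0}+\frac K4\sum_m\pi_mb_m(a_m).
\]
In each slot, the server computes a \emph{virtual action} by solving
\begin{equation}\label{eq:slot}
\begin{aligned}
\max_{\lambda,\ba}\quad&\sum_m\bar\omega_m\lambda a_m-\frac{c(\lambda,\ba)}{8x}\\
\text{s.t.}\quad&\eqref{eq:adm}\ \text{ and }\ \lambda a_m\le r_m\quad\forall m .
\end{aligned}
\end{equation}
The action actually used is
\begin{equation}\label{eq:actual}
\tilde\lambda=\frac{2\lambda}{n\kappa},\qquad
\tilde a_m=\min\Big\{\kappa a_m,\frac{1-\widetilde W_m}{\tilde\lambda}\Big\},
\end{equation}
where $\widetilde W_m$ is the weight that device $m$ has delivered so far in the frame. We set $\tilde a_m=0$ if $\lambda=0$ or if device $m$ has been \emph{retired} by Algorithm~\ref{alg}. Retired devices remain in \eqref{eq:slot}.

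After each slot, call a device \emph{unserved} if $r_m>1/2$. Let $\mathcal{X}$ consist of the $\lfloor16\epsilon M\rfloor$ unserved devices of largest priority, or of all unserved devices if there are fewer. Let $\mathcal{U}$ consist of the other unserved devices. The phase ends as soon as
\begin{equation}\label{eq:stop}
\sum_{m\in\mathcal{U}}\bar\omega_m\le1/x .
\end{equation}

\begin{algorithm}[t]
\caption{Boosted OTA aggregation}\label{alg}
\begin{algorithmic}[1]
\STATE Set all $Q_m=1$.
\FOR{each of $F$ frames}
\STATE Set all $\omega_m=1$ and $\widetilde W_m=0$.
\FOR{each of $2n$ phases}
\STATE Set all $r_m=1$, and compute $\bar\omega_m$ and $\pi_m$.
\REPEAT
\STATE In the next slot, solve \eqref{eq:slot} and transmit by \eqref{eq:actual}.
\STATE $r_m\leftarrow r_m-\lambda a_m$, \ $\widetilde W_m\leftarrow\widetilde W_m+\tilde\lambda\tilde a_m$.
\UNTIL{\eqref{eq:stop} holds}
\STATE $\omega_m\leftarrow0$ on $\mathcal{X}$, and $\omega_m\leftarrow x\omega_m$ on $\mathcal{U}$.
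\STATE $Q_m\leftarrow Q_m(1+\beta\tilde b_m)$, where $\tilde b_m$ is the sum of $b_m(\tilde a_{m,t})$ over the phase.
\STATE Retire each device whose $\tilde b_m$ over all phases so far sum to more than $1/2$.
\ENDFOR
\STATE Apply \eqref{eq:update} with receive weights $\tilde\lambda_t/(2L)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If the slots run out, the unfinished frame is discarded. At most $32n\epsilon M<M$ priorities are set to zero in a frame, so $\bar\omega_m$ is always defined.

\subsection{Computational Complexity}
Problem \eqref{eq:slot} has a maximizer, since its feasible set is closed, the amplitudes are bounded, and $D>0$. It is a convex program in $u=\lambda^2$ and $v_m=\lambda a_m$. Indeed, $a_m^2=v_m^2/u$ is jointly convex, $b_m$ is convex and increasing in $a_m^2$, and the power limit reads $v_m\le h_{m,t}\sqrt u$. For fixed $u$, it splits into $M$ scalar problems. A slot therefore requires nested one-dimensional searches and one sort. The analysis assumes that \eqref{eq:slot} is solved exactly.

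\section{Theoretical Performance Analysis}\label{sec:analysis}

We first bound the cost and the duration of one phase. We then bound the virtual queues and the error of a frame.

\subsection{Bounds for One Phase}

\begin{lemma}[Cost of a phase]\label{lem:cost}
In every phase, finished or not, the virtual actions have total cost at most $8x$. Moreover,
\begin{equation}\label{eq:spend}
\tilde b_m\le\kappa^2\quad\forall m,\qquad\beta\sum_m\pi_m\tilde b_m\le2/K .
\end{equation}
\end{lemma}
\begin{proof}
The zero action is feasible in \eqref{eq:slot}, so $c(\lambda_t,\ba_t)\le8x\sum_m\bar\omega_m\lambda_ta_{m,t}$. Since $\sum_t\lambda_ta_{m,t}\le1$, the total cost is at most $8x$. By \eqref{eq:scale}, $\tilde b_m\le\kappa^2\sum_tb_m(a_{m,t})$. Admissibility bounds this sum by one. The cost bound gives $\sum_{m,t}\pi_mb_m(a_{m,t})\le32x/K$, and $32x\beta\kappa^2=2$.
\end{proof}

\begin{lemma}[Duration of a phase]\label{lem:phase}
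Let $J$ be a reference window with actions $(\lambda_t^*,\ba_t^*)$. Suppose that a phase contains all of $J$, and that its prices satisfy
\begin{equation}\label{eq:afford}
\sum_{t\in J}\sum_m\pi_mb_m(a^*_{m,t})\le4/K .
\end{equation}
Then \eqref{eq:stop} holds after the last slot of $J$.
\end{lemma}
\begin{proof}
Fix $t\in J$, and let $r^-_m$ be the residual before this slot. Write $v_{m,t}=\lambda_ta_{m,t}$ and $v^*_{m,t}=\lambda^*_ta^*_{m,t}$. Consider the action given by
\[
\lambda'=\max\{\lambda_t,\lambda_t^*\},\quad
v'_m=\min\big\{\max\{v_{m,t},v^*_{m,t}\},r^-_m\big\},
\]
and $a'_m=v'_m/\lambda'$, with $a'_m=0$ if $\lambda'=0$. Since $a'_m\le\max\{a_{m,t},a^*_{m,t}\}$, this action is feasible in \eqref{eq:slot}. The cost is a nonnegative combination of $\lambda^2$, $(\lambda a_m)^2$, and $b_m(a_m)$, so
\[
c(\lambda',\ba')\le c(\lambda_t,\ba_t)+c(\lambda_t^*,\ba_t^*).
\]
Optimality of $(\lambda_t,\ba_t)$ now gives
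\begin{equation}\label{eq:exchange}
\sum_m\bar\omega_m(v'_m-v_{m,t})\le\frac{c(\lambda_t^*,\ba_t^*)}{8x}.
\end{equation}

Let $r_m$ be the residual after $J$, and let $r_m^*=1-\sum_{t\in J}v^*_{m,t}\ge0$. Residuals only decrease, so
\[
v'_m-v_{m,t}\ge\min\{(v^*_{m,t}-v_{m,t})_+,\,r_m\}.
\]
We also have $\sum_{t\in J}(v^*_{m,t}-v_{m,t})\ge r_m-r_m^*$. Hence the right-hand sides above sum over $J$ to at least $(r_m-r_m^*)_+$. By \eqref{eq:afford} and the error bound $E_0$, the reference window costs at most $2$. Summing \eqref{eq:exchange} yields
\[
\sum_m\bar\omega_m(r_m-r_m^*)_+\le\frac1{4x}.
\]
Thus the unserved devices with $r_m^*\le1/4$ have total normalized priority at most $1/x$. Since $\|\mathbf{r}^*\|_M^2\le\epsilon$, at most $\lfloor16\epsilon M\rfloor$ devices have $r_m^*>1/4$. The set $\mathcal{X}$ has at least as much priority as the unserved ones among these, which proves \eqref{eq:stop}.
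\end{proof}

\subsection{Upper Bound on the Virtual Queues}

\begin{lemma}[Privacy and progress]\label{lem:queue}
On every channel sequence, Algorithm~\ref{alg} meets the privacy constraint and retires fewer than $M/H$ devices. On a $\gamma$-feasible sequence, it completes all $F$ frames.
\end{lemma}
\begin{proof}
There are at most $2nF\le K/2$ phases. Under \eqref{eq:tot}, the total spending is at most $1/\beta<1/2$ by \eqref{eq:spend}, and no device is retired.

Under \eqref{eq:ind}, each device spends at most $1/2+\kappa^2\le1$. By \eqref{eq:spend}, a phase multiplies $\sum_mQ_m$ by at most $1+2/K$, so $\sum_mQ_m\le eM$ throughout. Since $\beta\tilde b_m\le1$, we have $1+\beta\tilde b_m\ge2^{\beta\tilde b_m}$. A retired device therefore has $Q_m>2^{\beta/2}=4H$, and there are fewer than $M/H$ such devices.

For the last claim, let $\hat\pi_m$ be the largest price of device $m$ during the run. We show that the reference windows together satisfy
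\begin{equation}\label{eq:maxprice}
\sum_m\hat\pi_m\sum_tb_m(a^*_{m,t})\le2 .
\end{equation}
This is immediate under \eqref{eq:tot}. Under \eqref{eq:ind}, a phase raises $\pi_m$ by at most $\beta\pi_m\tilde b_m$. Hence $\sum_m\hat\pi_m\le1+(K/2)(2/K)=2$, which gives \eqref{eq:maxprice}.

Suppose that the algorithm does not finish. Then fewer than $K/2$ phases end, so in more than $K/2$ reference windows no phase ends. Each of these windows lies within a single phase and violates \eqref{eq:afford}, by Lemma~\ref{lem:phase}. Adding these violations contradicts \eqref{eq:maxprice}.
\end{proof}

\subsection{Aggregation Error Bound}

\begin{lemma}[Error of a frame]\label{lem:frame}
Every completed frame, with actions $(\tilde\lambda_t,\tilde\ba_t)$, is a window of error at most $2^{16}nE_0$. Its weights lie in $[0,1]^M$ and have mean at least $1/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:stop}, a phase at most doubles $\sum_m\omega_m$, so this sum is at most $4^nM$ at the end of the frame. Call a device \emph{late} if, at the ends of the $2n$ phases, it is never in $\mathcal{X}$ and is in $\mathcal{U}$ more than $n$ times. A late device has $\omega_m>x^n\ge4^nH$. Hence fewer than $M/H$ devices are late.

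Consider a device that is not late, not retired, and never in $\mathcal{X}$ at the end of a phase. It has virtual weight at least $1/2$ in at least $n$ phases. By \eqref{eq:actual}, its final weight is
\[
\widetilde W_m=\min\Big\{1,\frac2n\sum_t\lambda_ta_{m,t}\Big\}=1 .
\]
Either $H\ge M$ or $H\ge\zeta^2/\gamma$. In both cases, a set of fewer than $M/H$ devices has at most $\epsilon M$ members. The fraction of devices with $\widetilde W_m\ne1$ is thus at most $32n\epsilon+2\epsilon\le33n\epsilon$. All weights lie in $[0,1]$, so their mean is at least $1/2$ by \eqref{eq:small}, and $\zeta^2\|\one-\widetilde\bW\|_M^2\le33nE_0$.

By Lemma~\ref{lem:cost}, the virtual actions of the frame have total noise at most $16nxE_0$. The actual noise is therefore at most
\[
\frac{4}{n^2\kappa^2}\cdot16nxE_0=\frac{2^{10}\beta x^2}{n}E_0\le2^{15}nE_0 .
\]
The last step uses $x^2=16\sqrt n$ and $\beta\le4+\frac n2\log_2n\le n\log_2n\le2n^{3/2}$.
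\end{proof}

\subsection{Competitive Ratio}

\begin{theorem}[Upper bound]\label{thm:upper}
There are absolute constants $c_0,C>0$ with the following property. Let $0<\gamma\le c_0\min\{\zeta^2,L\Delta\}$, and impose either \eqref{eq:ind} or \eqref{eq:tot}. Algorithm~\ref{alg} is causal, and it meets the power limits and the privacy constraint on every channel sequence. On every $\gamma$-feasible sequence, it has
\[
\Gamma\le C\Lambda\gamma .
\]
\end{theorem}
\begin{proof}
Causality and the power limits hold by construction, and privacy holds by Lemma~\ref{lem:queue}. If $K<4n$, then $F=0$ and $\Gamma=2L\Delta$. In this case $L\Delta/\gamma\le64n$, so $\Gamma=\mathcal{O}(\Lambda\gamma)$. If $K\ge4n$, then $F\ge K/(8n)$ and $n=\mathcal{O}(\Lambda)$. Lemmas~\ref{lem:queue} and~\ref{lem:frame} and Theorem~\ref{thm:conv}(a) give
\[
\Gamma\le2^{10}n\gamma+2^{18}nE_0=\mathcal{O}(\Lambda\gamma).\qedhere
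\]
\end{proof}

\section{Matching Lower Bounds}

Algorithm~\ref{alg} makes one update for every $\Theta(n)$ reference windows. We now show that this slowdown cannot be avoided. In this section, $\sigma_m=0$ and $\gamma\le L\Delta/16$.

For an integer $p\ge1$, let $k$ be the least power of two with $k\ge2^{12}p^2$, and let $N=k^{12p}$. Let $p_H$ be the largest $p$ such that
\begin{equation}\label{eq:pH}
64pN^2\le H .
\end{equation}
For $H$ at least an absolute constant $H_0>16$, this integer exists and $p_H=\Theta(\log H/\log\log H)$. Fix $p\le p_H$, and put
\[
h^2=8(k+2)D/\gamma\le10kD/\gamma .
\]

\subsection{A Hard Channel Sequence}
The field $\mathbb{F}_{k^4}$ contains $\mathbb{F}_k$. In $X=\mathbb{F}_{k^4}^3$, call an affine plane \emph{rational} if it has a normal vector in $\mathbb{F}_k^3$. Call an affine line rational if it has a direction vector in $\mathbb{F}_k^3$. Counting in the projective plane over $\mathbb{F}_k$ gives three facts:
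\begin{itemize}
\item The rational planes form $k^2+k+1$ parallel classes of $k^4$ planes each.
\item Each rational line lies in $k+1$ rational planes.
\item Each rational plane contains $k+1$ parallel classes of rational lines, and each class partitions the plane.
\end{itemize}
Let $U_A$ denote the uniform probability measure on a set $A$. For a rational line $\ell$, define the signed measure
\[
\nu_\ell\triangleq\frac1k\Big(\sum_{P\supset\ell}U_P-U_\ell\Big),
\]
where $P$ always ranges over rational planes. It has mass one and $\ell_1$-norm at most $1+2/k$. The single term $-U_\ell$ nearly cancels its mass on all $k+1$ planes through $\ell$ at once. We write $\nu(a)$ for the integral of $a$ against $\nu$.

\begin{lemma}[One stage]\label{lem:gadget}
For each rational plane $P$, let $a_P$ map $X$ into the unit ball of a Euclidean space and vanish outside $P$. For a uniformly random rational line $\ell$,
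\[
\E\sum_P\|\nu_\ell(a_P)\|^2\le5/k^2 .
\]
\end{lemma}
\begin{proof}
If $P\not\supset\ell$, then $P$ meets $\ell$ in at most a point and each plane through $\ell$ in at most a line. Hence $\|\nu_\ell(a_P)\|\le(1+2/k)k^{-4}$. These planes contribute at most $(k^2+k+1)(1+2/k)^2k^{-4}\le2/k^2$.

If $P\supset\ell$, then the other $k$ planes through $\ell$ meet $P$ exactly in $\ell$, so
\[
\|\nu_\ell(a_P)\|\le\frac1k\big(\|U_P(a_P)-U_\ell(a_P)\|+k^{-3}\big).
\]
Choose $P$ uniformly among the planes through $\ell$. Given $P$, the line $\ell$ is uniform among the rational lines in $P$. Averaging along one parallel class is an orthogonal projection on $L^2(U_P)$. Lines of different classes meet in exactly one point, so on mean-zero functions these $k+1$ projections have mutually orthogonal ranges. Bessel's inequality gives
\[
\E\|U_P(a_P)-U_\ell(a_P)\|^2\le1/(k+1).
\]
The planes through $\ell$ therefore contribute at most $\frac{k+1}{k^2}\big(\frac2{k+1}+2k^{-6}\big)\le3/k^2$.
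\end{proof}

Give each device a \emph{type} in $X^p$, so that each of the $N$ types has at least $M/(2N)$ devices. This is possible because $N\le M$. An \emph{epoch} consists of $p$ \emph{stages}. In stage $j$, a slot \emph{presents} a set $A\subset X$ if $h_{m,t}=h$ for the devices whose $j$-th type coordinate lies in $A$, and $h_{m,t}=0$ for all others.

Stage $j$ first presents all rational planes in a fixed order. It then draws a fresh uniform rational line $\ell_j$ and presents the complement of $\bigcup_{P\supset\ell_j}P$. The channel sequence consists of
\[
B=\lceil16L\Delta/(p\gamma)\rceil
\]
independent epochs. The budgets are set to allow each device $pB$ transmissions at amplitude $h$.

Every such sequence is $\gamma$-feasible. In stage $j$, an offline design uses the $k+1$ planes through $\ell_j$ and the last slot. Each device transmits in exactly one of these slots, at amplitude $h$. With receive weight $1/h$ in these slots and zero elsewhere, the stage is a window with $\bW=\one$ and error $(k+2)D/h^2=\gamma/8$. Theorem~\ref{thm:conv}(a) gives $\Gamma\le8L\Delta/(pB)+\gamma/2\le\gamma$.

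For each epoch, define $\boldsymbol\mu\in\mathbb{R}^M$ by dividing the mass of each type under $\nu_{\ell_1}\otimes\dots\otimes\nu_{\ell_p}$ equally among its devices. Since $(1+2/k)^p\le2$,
\begin{equation}\label{eq:mu}
\sum_m\mu_m=1,\qquad\sum_m|\mu_m|\le2,\qquad M|\mu_m|\le4N .
\end{equation}

\begin{lemma}[One epoch]\label{lem:epoch}
Let $a_{m,t}$ be Euclidean vectors with $\|a_{m,t}\|\le h_{m,t}$, determined by the channels up to slot $t$ and by independent randomness. Put $\Phi_t=\|\sum_m\mu_ma_{m,t}\|^2$. Then, over the slots of one epoch,
\[
\E\sum_t\Phi_t\le\frac{20ph^2}{k^2}\le\frac{200pD}{k\gamma}.
\]
\end{lemma}
\begin{proof}
In the last slot of a stage, every device with $h_{m,t}>0$ has $\mu_m=0$, so $\Phi_t=0$. Consider the slot of stage $j$ that presents $P$. Average $a_{m,t}$ within each type, and integrate each coordinate $j'\ne j$ against $\nu_{\ell_{j'}}$. The result is a function $\bar a_P$ on $X$ that vanishes outside $P$ and has norm at most $2h$ everywhere. It satisfies $\Phi_t=\|\nu_{\ell_j}(\bar a_P)\|^2$. By causality, the family $(\bar a_P)$ is independent of $\ell_j$. Apply Lemma~\ref{lem:gadget} conditionally on this family, and sum over $j$.
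\end{proof}

\subsection{Lower Bound for FedSGD}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\sigma_m=0$, $\gamma\le L\Delta/16$, and $H\ge H_0$. There exist a horizon, budgets, and a distribution on $\gamma$-feasible sequences such that every possibly randomized design with causal amplitudes has
\[
\Pr[\Gamma\ge c\Lambda\gamma]\ge1/2 .
\]
This holds even if the design ignores the privacy constraint and chooses its frames and receive weights with knowledge of the whole sequence.
\end{theorem}
\begin{proof}
Use the construction with $p=\min\{p_H,\lfloor16L\Delta/\gamma\rfloor\}$. Then $p=\Theta(\Lambda)$ and $B\le32L\Delta/(p\gamma)$.

Suppose that $\Gamma\le2^{-11}p\gamma$, a level that is below $L\Delta/16$. Theorem~\ref{thm:conv}(b) gives at least $128L\Delta/(p\gamma)\ge4B$ disjoint windows that use the design's amplitudes and have error at most $4p\gamma$. At least $3B$ of them lie within single epochs. For such a window $J$, \eqref{eq:mu} and \eqref{eq:pH} give
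\[
\Big(\sum_m\mu_m(1-W_m)\Big)^2\le8N\,\|\one-\bW\|_M^2\le\frac{32Np\gamma}{\zeta^2}\le\frac14 .
\]
Hence $\sum_m\mu_mW_m\ge1/2$, and by the Cauchy--Schwarz inequality,
\[
\frac14\le\Big(\sum_{t\in J}\lambda_t^2\Big)\sum_{t\in J}\Phi_t\le\frac{4p\gamma}{D}\sum_{t\in J}\Phi_t .
\]
It follows that $\sum_{t\le T}\Phi_t\ge3BD/(16p\gamma)$. By Lemma~\ref{lem:epoch} and Markov's inequality, this event has probability at most $3200p^2/(3k)<1/2$.
\end{proof}

\subsection{Lower Bound for Arbitrary Protocols}
Now let $d=1$, $w_0=0$, and $G=2\zeta$. In a \emph{causal protocol}, each device knows its entire local loss. A slot has any fixed finite number of real channel uses, each with independent $\mathcal{N}(0,D)$ noise. The contribution of device $m$ to a channel use may be any measurable function of its loss, private and shared randomness, the channels up to that slot, and all earlier received signals. For all values of these arguments, its energy in slot $t$ must be at most $(Gh_{m,t}/M)^2$, as in \eqref{eq:channel}. The server outputs any function $\hat w$ of the channels, the received signals, and the shared randomness.

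\begin{theorem}[All protocols]\label{thm:all}
Let $d=1$, $\sigma_m=0$, $H\ge H_0$, $M\ge(\zeta^2/\gamma)^2$, and $16\le L\Delta/\gamma\le p_H/16$. There exist a horizon and budgets such that, for every causal protocol, some $\gamma$-feasible sequence and some local losses give
\[
\E\,f'(\hat w)^2\ge L\Delta/32\ge\Lambda\gamma/32 .
\]
The losses are fixed, convex, and $L$-smooth. They satisfy \textbf{A1}, \textbf{A2}, and $|f_m'|\le G$.
\end{theorem}
\begin{proof}
Take $p=\lceil16L\Delta/\gamma\rceil\le p_H$, so that there is one epoch. Let $\varphi'(w)$ be $Lw$ clipped to $[-\zeta,\zeta]$, and let
\[
f_m(w)=\varphi(w)-\zeta\chi_mw,\qquad\chi_m\in\{-1,1\}.
\]
Let $\theta>0$ satisfy $\theta^2=L\Delta/(2\zeta^2)$, so that $\theta^2\le p\gamma/(32\zeta^2)$. Under hypothesis $\pm$, the $\chi_m$ are independent given the lines, with means $\pm\theta M\mu_m$. These means lie in $[-1,1]$ by \eqref{eq:pH} and \eqref{eq:mu}.

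By Chebyshev's inequality, the average $\bar\chi$ is within $\theta/2$ of $\pm\theta$, except with probability $4/(M\theta^2)\le1/8$. On this good event, $f(0)-\inf f=\zeta^2\bar\chi^2/(2L)\le\Delta$. The other stated properties of the losses always hold.

Let $\mathbb{P}_\pm$ be the joint law of the lines, the shared randomness, and the received signals. Let $\mathbf{x}_{m,t}$ be the vector of contributions of device $m$ in slot $t$. Write $\E_0$ for the average over a uniform $\chi_m$ and the private randomness, with all other arguments fixed. Define a reference law $\mathbb{P}_0$ by letting each device contribute $\E_0\mathbf{x}_{m,t}$. Convexity and the chain rule for relative entropy give
\[
\mathrm{KL}(\mathbb{P}_0\|\mathbb{P}_\pm)\le\frac1{2D}\,\E\sum_t\Big\|\sum_m(\mathbf{x}_{m,t}-\E_0\mathbf{x}_{m,t})\Big\|^2 .
\]
In this expectation, the received signals follow $\mathbb{P}_0$. Given the lines, they are independent of the private randomness and of the $\chi_m$, which follow hypothesis $\pm$.

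Condition on the lines, the shared randomness, and the received signals. The summands are then independent across $m$, with means $\pm2\zeta\theta\mu_ma_{m,t}$, where
\[
a_{m,t}\triangleq\frac{M}{2\zeta}\,\E_0[\chi_m\mathbf{x}_{m,t}].
\]
We have $\|a_{m,t}\|\le h_{m,t}$, and under $\mathbb{P}_0$ these vectors are causal, so Lemma~\ref{lem:epoch} applies. Each device is active in at most $2pk^2$ slots, with variance at most $(2\zeta h/M)^2$ in each. Adding the variance and mean terms,
\[
\mathrm{KL}(\mathbb{P}_0\|\mathbb{P}_\pm)\le\frac{40pk^3\zeta^2}{\gamma M}+\frac{25p^2}{2k}\le\frac1{50}.
\]
The last step uses $M\ge(\zeta^2/\gamma)^2$, \eqref{eq:pH}, and $k\ge2^{12}p^2$.

By Pinsker's inequality, $\mathbb{P}_+$ and $\mathbb{P}_-$ are within $1/5$ in total variation. For a uniformly random hypothesis, $\hat w$ is therefore zero or has the wrong sign with probability at least $2/5$. With probability at least $2/5-1/8>1/4$, the good event holds as well, and then $f'(\hat w)^2\ge\zeta^2\theta^2/4=L\Delta/8$. Averaging shows that some channel sequence and losses in the good event satisfy the claim.
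\end{proof}

\subsection{Discussion on Bounds}
For small $\gamma$ and large $H$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the competitive ratio is $\Theta(\Lambda)$, in the worst case over horizons, budgets, and sampling noise. For fixed $M$ and $\gamma\to0$, this is $\Theta(\log M/\log\log M)$.

In the language of \cite{source}, setting the budget to the offline optimal leakage gives zero privacy regret, at a multiplicative loss $\mathcal{O}(\Lambda)$ in the convergence constraint. On the hard sequences, no amount of extra leakage reduces the order of that loss. Privacy budgets therefore add at most a constant factor to the worst-case ratio that the power limits already impose.

Theorem~\ref{thm:all} shows that, within its parameter range, the loss is not caused by analog modulation, by FedSGD, or by the changing dissimilarities of Remark~\ref{rem:class}. The constants in all our bounds are large, and we have not optimized them.

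\section{Conclusion}
We have determined the order of the competitive ratio of private OTA FedSGD on arbitrary channels, for worst-case convergence under \textbf{A1}--\textbf{A3}. One convex program per slot, combined with boosting and multiplicative prices, attains this order without exceeding any privacy budget. A finite-geometry construction shows that causal amplitudes cannot do better. Two questions remain open. One is the ratio against an offline design that may exploit the smoothness of each fixed local loss. The other is whether the lower bound for arbitrary protocols extends to high dimension and large $L\Delta/\gamma$.

\appendix[Proof of Theorem~\ref{thm:conv}]
By \textbf{A2} and \textbf{A3}, the update \eqref{eq:update} can be written as
\begin{equation}\label{eq:rec}
\bw_{i+1}=\bw_i-s_i\nabla f(\bw_i)-\frac1M\sum_mv_{m,i}\mathbf{u}_{m,i}-\mathbf{n}_i .
\end{equation}
Here $\mathbf{n}_i$ has conditional mean zero and conditional second moment at most $V_i\triangleq\sum_{t\in I_i}V(\lambda_t,\ba_t)$.

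\subsection{Proof of Part (a)}
We have $\bv_i=\bW/(2L)$, where $\bW$ is the weight vector of the $i$-th window, so $1/(4L)\le s_i\le1/(2L)$. Write $\frac1M\sum_mv_{m,i}\mathbf{u}_{m,i}=s_i\mathbf{e}_i$. Since $\sum_m\mathbf{u}_{m,i}=\mathbf{0}$, the Cauchy--Schwarz inequality gives $\|\mathbf{e}_i\|\le2\zeta\|\one-\bW\|_M$.

Put $\mathbf{g}=\nabla f(\bw_i)$. Smoothness and $Ls_i\le1$ imply, conditionally on the past,
\begin{align*}
&\E f(\bw_{i+1})-f(\bw_i)\\
&\quad\le-s_i\langle\mathbf{g},\mathbf{g}+\mathbf{e}_i\rangle+\frac{s_i}2\|\mathbf{g}+\mathbf{e}_i\|^2+\frac L2V_i\\
&\quad\le-\frac{s_i}2\|\mathbf{g}\|^2+\frac{s_i}2\big(\|\mathbf{e}_i\|^2+4L^2V_i\big).
\end{align*}
The noise term of the window equals $4L^2V_i$, so the last bracket is at most $4E$. Summing over $i$ gives $\Gamma\le2\Delta/\sum_is_i+4E\le8L\Delta/F+4E$.\hfill$\square$

\subsection{Proof of Part (b)}
Let $S=\sum_is_i$, which is positive because $\Gamma<2L\Delta$. We test the design on two instances.

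\emph{First instance.} Let $\tau=\min\{L,1/(2S)\}$ and $f(\bw)=\frac\tau2\|\bw-\bw^\star\|^2$, with $\bw^\star$ chosen so that $f(\bw_0)=\Delta$. Take $\mathbf{u}_{m,i}=\mathbf{0}$. Then
\[
\E\nabla f(\bw_i)=\prod_{j<i}(1-\tau s_j)\,\nabla f(\bw_0),
\]
and the product is at least $1-\tau S\ge1/2$. Hence $\gamma\ge\tau\Delta/2$. This rules out $\tau=L$, so
\begin{equation}\label{eq:S}
SL\ge L\Delta/(4\gamma)\ge4 .
\end{equation}

Group consecutive frames, closing a group as soon as its total step size reaches $1/(2L)$. Each closed group $g$ has total step size $S_g\in[1/(2L),1/L)$. The number $A$ of closed groups exceeds $SL-1/2$, so $A-1\ge SL/2$ by \eqref{eq:S}. Define
\[
Y_g\triangleq\Big(\zeta\sum_{i\in g}\|\bv_i-s_i\one\|_M\Big)^2+\sum_{i\in g}V_i .
\]
Dividing the receive weights of group $g$ by $S_g$ gives a window with the design's amplitudes. By the triangle inequality, its error $E_g$ satisfies $E_g\le Y_g/S_g^2\le4L^2Y_g$.

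\emph{Second instance.} Let $f(\bw)=\frac L2\|\bw-\bw_0\|^2$, and let the sampling noise be Gaussian with $\E\|\boldsymbol\xi_{m,t}\|^2=\sigma_m^2$. For a fixed unit vector $\mathbf{e}$, take
\[
\mathbf{u}_{m,i}=-\zeta\,\frac{v_{m,i}-s_i}{\|\bv_i-s_i\one\|_M}\,\mathbf{e},
\]
or zero if the denominator vanishes. Then \eqref{eq:rec} becomes
\begin{align*}
\bw_{i+1}-\bw_0&=(1-Ls_i)(\bw_i-\bw_0)\\
&\quad+\zeta\|\bv_i-s_i\one\|_M\,\mathbf{e}-\mathbf{n}_i .
\end{align*}
All bias terms point in the same direction, and the $\mathbf{n}_i$ are independent with second moments $V_i$.

For $0\le y\le1/2$, we have $1-y\ge4^{-y}$. Two consecutive groups have total step size below $2/L$. Hence every term from group $g$ enters every iterate of group $g+1$ with coefficient at least $1/16$. These iterates therefore satisfy
\[
\E\|\nabla f(\bw_i)\|^2\ge L^2Y_g/256\ge E_g/2^{10}.
\]
Since $S_{g+1}\ge1/(2L)$ and $\Gamma\le\gamma$,
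\[
\sum_{g=1}^{A-1}E_g\le2^{11}\gamma SL\le2^{12}\gamma(A-1).
\]
Thus at least half of these $A-1$ windows have error at most $2^{13}\gamma$. By \eqref{eq:S}, their number is at least $SL/4\ge L\Delta/(16\gamma)$.\hfill$\square$

\end{document}
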